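# The limits of Hermitian smoothing: A threshold at Rényi order 2 and a characterisation of Jordan systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regula and Tomamichel showed that the measured smooth Rényi divergence of order 2 can be computed by minimising an extension of the measured divergence over Hermitian operators that lie below the state. We determine at which orders $\alpha\ne1$, and in which finite-dimensional probabilistic systems with unrestricted measurements, such a formula exists. We allow any extension to non-positive arguments, and we require the formula in the presence of a classical register, as is needed for conditional entropies. For $\alpha<1$ no system has such a formula. For $1<\alpha<2$ exactly the classical systems do, for $2\le\alpha<\infty$ exactly those described by Euclidean Jordan algebras, and for $\alpha=\infty$ all systems. Order 2 is thus the lowest at which Hermitian smoothing is exact in quantum theory. For $1<\alpha<2$ and the natural extension, we show that the gap between the two smoothings is unbounded already for qutrits, and that a relative slack $\delta$ in the smoothing parameter reduces its worst quantum value to $\frac{2-\alpha}{2(\alpha-1)}\log\frac1\delta+O_\alpha(1)$.

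## I. Introduction

To smooth a classical divergence, one removes a small amount of probability from the outcomes where it is most harmful [RW05, YSP19]. For a system that must be measured, the removal can take place at two different moments. One can choose the measurement first and trim its outcome distribution. Alternatively, one can subtract a small positive part from the state, once and for all, and then let any measurement act on the possibly non-positive remainder. The second procedure is more demanding, because one subtraction has to serve all measurements.

In quantum theory the two procedures are known to agree in two cases. Regula, Lami and Datta proved this for the max-relative entropy [RLD26], and Regula and Tomamichel for the collision divergence [RT26, Theorem 2]. The latter identity underlies their leftover hash lemma, which has since improved finite-size key rates [TRT26]. Each side of the identity has its use: inequalities for the measured side follow from classical ones [RT26, Gou26], while the Hermitian side supplies an operator to which hashing can be applied.

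The definitions in [RT26] are given for a general Rényi order, and they involve only states, measurements and an ordering. We therefore ask:

> *At which orders, and in which probabilistic theories, is measured smoothing a Hermitian smoothing?*

The known proofs rest on convex duality, so one might expect the identity to hold in general. We find that it depends sharply on both the order and the theory.

### I.1. Summary of results

We consider finite-dimensional systems $E$ on which all mathematically possible measurements are allowed. We say that $E$ *has Hermitian smoothing at order $\alpha$* if some extension of the measured Rényi divergence to non-positive arguments gives the identity for all pairs $(\rho_{XE},\,1_X\otimes\sigma_E)$, with $X$ classical and $\sigma_E$ faithful (Definition 1). Theorem 2 gives the following classification.

| Order | Systems with Hermitian smoothing |
|---|---|
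| $0\le\alpha<1$ | none |
| $1<\alpha<2$ | classical systems |
| $2\le\alpha<\infty$ | Euclidean Jordan systems, including quantum ones |
| $\alpha=\infty$ | all |

The positive statements adapt arguments from [BFT17, RLD26, RT26]. Our main contributions are the following three results.

First, the identity at any single order $1<\alpha<\infty$ forces a Jordan algebra (Theorem 6). One classical bit suffices for $X$, and the identity is needed only when the smoothing is so small that no non-positive element occurs. Characterisations such as [BMU14, BH19] postulate spectral decompositions and symmetries. We assume neither: we derive spectral decompositions from smoothing, and then apply a theorem of Walsh [Wal18].

Second, for $1<\alpha<2$ the identity fails in every non-classical Jordan system, including the qubit, whichever extension is chosen (Proposition 11). These are the orders that govern the error exponents of [Dup23, RT26].

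Third, we determine the size of this failure in quantum theory for the natural extension (Theorem 12). Writing $\mathbb M$ and $\mathrm H$ for measured and Hermitian smoothing, we prove for $1<\alpha<2$ that
$$
D_\alpha^{\varepsilon,\mathbb M}(\rho\|\sigma)\le D_\alpha^{\varepsilon,\mathrm H}(\rho\|\sigma)\le D_\alpha^{(1-\delta)\varepsilon,\mathbb M}(\rho\|\sigma)+\frac{2-\alpha}{2(\alpha-1)}\log\frac1\delta+O_\alpha(1),
$$
uniformly in the dimension. The coefficient of $\log\frac1\delta$ is optimal for every fixed $\varepsilon\in(0,1)$.

## II. Preliminaries

### II.1. Systems

We use the usual framework of general probabilistic theories [Plá23]. A *system* consists of a finite-dimensional real vector space $V$, a closed pointed convex cone $C\subset V$ with non-empty interior $C^\circ$, and an element $u$ in the interior $A_+^\circ$ of the dual cone $A_+\subset A:=V^*$. The two cones order $V$ and $A$.

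A *state* is an element $\rho\in C$ with $\langle u,\rho\rangle=1$. It is *faithful* if $\rho\in C^\circ$. An *effect* is an element $e\in A$ with $0\le e\le u$. A *measurement* $\mathcal M$ is any finite family of effects $(e_i)$ summing to $u$, and $\mathcal M(R):=(\langle e_i,R\rangle)_i$. Zero effects are always omitted. For $a\in A_+$ we write
$$
\|a\|:=\min\{T: a\le Tu\}=\max\{\langle a,\rho\rangle:\rho\text{ a state}\}.
$$

The system is *Jordan* if $A$ is a Euclidean Jordan algebra with unit $u$ and cone of squares $A_+$. These are the direct sums of real, complex and quaternionic quantum systems, systems whose state space is a ball, and the exceptional octonionic system. Our reference for their properties is [FK94]. The system is *classical* if $A=\mathbb R^n$ with the pointwise order, which is the associative case.

Adjoining a finite classical register $X$ to a system $E$ gives the system $XE$ with cone $C^X$ and unit $(u,\dots,u)$. We write $\rho_{XE}=(\rho_x)_x$ and $1_X\otimes\sigma=(\sigma,\dots,\sigma)$. If $E$ is Jordan or classical, so is $XE$.

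### II.2. Measured and Hermitian smoothing

For a real vector $r$ and a strictly positive vector $q$, let
$$
Q_\alpha(r\|q):=\sum_{i:\,r_i>0}r_i^\alpha q_i^{1-\alpha},\qquad Q_\infty(r\|q):=\max_i\frac{(r_i)_+}{q_i}.
$$
Each variant of $Q$ defines a divergence through $D_\alpha=\frac1{\alpha-1}\log Q_\alpha$ and $D_\infty=\log Q_\infty$. The smoothing set of $\rho\in C$ is
$$
\mathcal B^\varepsilon(\rho):=\{\rho-\Delta:\ \Delta\in C,\ \langle u,\Delta\rangle\le\varepsilon\}.
$$
For $R\in V$ and $\sigma\in C^\circ$, define
$$
\begin{aligned}
Q^{\mathbb M}_\alpha(R\|\sigma)&:=\sup_{\mathcal M}Q_\alpha(\mathcal M(R)\|\mathcal M(\sigma)),\\
Q^{\varepsilon,\mathbb M}_\alpha(\rho\|\sigma)&:=\sup_{\mathcal M}\ \inf_{r\in\mathcal B^\varepsilon(\mathcal M(\rho))}Q_\alpha(r\|\mathcal M(\sigma)),\\
Q^{\varepsilon,\mathrm H}_\alpha(\rho\|\sigma)&:=\inf_{R\in\mathcal B^\varepsilon(\rho)}Q^{\mathbb M}_\alpha(R\|\sigma),
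\end{aligned}
$$
with $\sup_{\mathcal M}$ replaced by $\inf_{\mathcal M}$ when $\alpha<1$. The inner infimum in the second line is ordinary total variation smoothing of $p=\mathcal M(\rho)$, since one may replace $r$ by $r_+$ and any competing subnormalised distribution $p'$ by $\min\{p,p'\}$. The second line is therefore the measured smooth quantity of [RT26].

For finite $\alpha$, both smooth quantities are multiplied by $\lambda^\alpha$ when $(\rho,\varepsilon)$ is multiplied by $\lambda$, and by $\lambda^{1-\alpha}$ when $\sigma$ is. We may thus use unnormalised arguments.

We call the first line the *natural extension* of the measured divergence from $C$ to $V$. There are others, such as the squared Bures norm used at order 2 in [RT26]. The following definition allows all of them.

**Definition 1.** A system $E$ *has Hermitian smoothing at order $\alpha$* if, for every finite $X$ and every faithful state $\sigma$ of $E$, there is a function $\mathbb Q:V^X\to[0,\infty]$ that equals $Q_\alpha^{\mathbb M}(\,\cdot\,\|1_X\otimes\sigma)$ on $C^X$ and satisfies
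$$
Q_\alpha^{\varepsilon,\mathbb M}(\rho_{XE}\|1_X\otimes\sigma)=\inf_{R\in\mathcal B^\varepsilon(\rho_{XE})}\mathbb Q(R)\tag{1}
$$
for all states $\rho_{XE}$ and all $\varepsilon\in[0,1)$.

> **Theorem 2.** Let $E$ be a system.
> 1. For $0\le\alpha<1$, it does not have Hermitian smoothing at order $\alpha$.
> 2. For $1<\alpha<2$, it has Hermitian smoothing at order $\alpha$ if and only if it is classical.
> 3. For $2\le\alpha<\infty$, it has Hermitian smoothing at order $\alpha$ if and only if it is Jordan.
> 4. It has Hermitian smoothing at order $\infty$.

The proof is assembled at the end of Section V.

## III. Variational forms

### III.1. Where the two smoothings differ

For $1<\alpha<\infty$ we put $\beta:=\alpha/(\alpha-1)$. An *estimator of* $a\in A$ is a measurement $(e_i)$ with real values $(t_i)$ such that $\sum_it_ie_i=a$. It is *non-negative* if all $t_i\ge0$. Choosing at random between estimators of $a$ and $a'$ gives an estimator of the corresponding convex combination. For a non-negative estimator we write
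$$
b:=\sum_it_i^\beta e_i,\qquad G_\rho:=\langle a,\rho\rangle-\tfrac1\beta\langle b,\sigma\rangle .
$$

**Lemma 3 (Dual forms).** *For $1<\alpha<\infty$, $\rho\in C$, $\sigma\in C^\circ$ and $\varepsilon\ge0$,*
$$
\tfrac1\alpha Q_\alpha^{\varepsilon,\mathbb M}(\rho\|\sigma)=\sup\big(G_\rho-\varepsilon\max_it_i\big),\qquad
\tfrac1\alpha Q_\alpha^{\varepsilon,\mathrm H}(\rho\|\sigma)=\sup\big(G_\rho-\varepsilon\|a\|\big),\tag{2}
$$
*where both suprema run over all non-negative estimators. Equivalently, the two quantities $Q_\alpha^{\varepsilon,\mathbb M}$ and $Q_\alpha^{\varepsilon,\mathrm H}$ are the suprema of*
$$
\frac{(\langle a,\rho\rangle-\varepsilon)_+^\alpha}{\langle b,\sigma\rangle^{\alpha-1}}\tag{3}
$$
*subject to $\max_it_i\le1$ and to $a\le u$, respectively, with $0/0=0$.*

**Proof.** The scalar identity $\frac1\alpha r_+^\alpha q^{1-\alpha}=\sup_{t\ge0}(tr-\frac1\beta t^\beta q)$ gives
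$$
\tfrac1\alpha Q_\alpha^{\mathbb M}(R\|\sigma)=\sup_{a\in A_+}\big(\langle a,R\rangle-k(a)\big),
$$
where $k(a)$ is the infimum of $\frac1\beta\langle b,\sigma\rangle$ over non-negative estimators of $a$. Mixing estimators shows that $k$ is convex. Since $\mathcal B^\varepsilon(\rho)$ is compact and convex, the minimax theorem exchanges the minimum over $R$ with the supremum over $a$. The second formula in (2) follows from
$$
\min_{R\in\mathcal B^\varepsilon(\rho)}\langle a,R\rangle=\langle a,\rho\rangle-\varepsilon\|a\|.\tag{4}
$$
The same exchange between $r$ and $(t_i)$, for a fixed measurement, gives the first formula. Optimising over a common rescaling of the $t_i$ yields (3). ∎

Since $\|a\|\le\max_it_i$, we always have $Q_\alpha^{\varepsilon,\mathbb M}\le Q_\alpha^{\varepsilon,\mathrm H}$. A gap can appear only if it pays to use an estimator that *overshoots*, meaning that some value $t_i$ exceeds every expectation value of $a$.

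### III.2. Cases of equality

**Lemma 4 (Jensen's inequality).** *In a Jordan system, every non-negative estimator of $a$ satisfies $\sum_it_i^\gamma e_i\le a^\gamma$ for $0<\gamma\le1$, and $\sum_it_i^\gamma e_i\ge a^\gamma$ for $1\le\gamma\le2$.*

This is standard for matrices. We include a proof that covers all Jordan systems.

**Proof.** The quadratic representation $U_c\,x=2c\circ(c\circ x)-c^2\circ x$ preserves $A_+$ for every $c\in A$ [FK94, Chapter III]. If all $t_i>0$, then $a$ is invertible and
$$
0\le\sum_it_i^{-1}U_{u-t_ia^{-1}}\,e_i=\sum_it_i^{-1}e_i-2a^{-1}+U_{a^{-1}}a=\sum_it_i^{-1}e_i-a^{-1}.
$$
Hence $(a+su)^{-1}\le\sum_i(t_i+s)^{-1}e_i$ for all non-negative estimators and all $s>0$. Up to positive constants, $t^\gamma$ equals $\int_0^\infty(1-\frac s{t+s})s^{\gamma-1}ds$ for $0<\gamma<1$ and $\int_0^\infty(t-s+\frac{s^2}{t+s})s^{\gamma-2}ds$ for $1<\gamma<2$. Integration gives the claims, and the endpoints follow by continuity. ∎

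**Proposition 5.** *Let $\rho\in C$ and $\sigma\in C^\circ$. Then $Q_\alpha^{\varepsilon,\mathbb M}(\rho\|\sigma)=Q_\alpha^{\varepsilon,\mathrm H}(\rho\|\sigma)$ in each of the following cases:*

- *(i) $\alpha=\infty$;*
- *(ii) the system is Jordan and $2\le\alpha<\infty$;*
- *(iii) the system is classical and $1<\alpha<\infty$;*
- *(iv) the system is Jordan, $1<\alpha<\infty$, and $\mathcal B^\varepsilon(\rho)\subset C$.*

*Moreover, in a Jordan system and for all $1<\alpha<\infty$,*
$$
Q_\alpha^{\varepsilon,\mathbb M}(\rho\|\sigma)=\alpha\sup_{W\ge0}\Big(\langle W,\rho\rangle-\tfrac1\beta\langle W^\beta,\sigma\rangle-\varepsilon\|W\|\Big)=\sup_{0\le W\le u}\frac{(\langle W,\rho\rangle-\varepsilon)_+^\alpha}{\langle W^\beta,\sigma\rangle^{\alpha-1}}.\tag{5}
$$

**Proof.** For (i), let $\lambda\ge0$. The inequality $Q_\infty^{\varepsilon,\mathbb M}\le\lambda$ holds exactly when $\langle e,\rho-\lambda\sigma\rangle\le\varepsilon$ for every effect $e$. By conic duality,
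$$
\max_{0\le e\le u}\langle e,\rho-\lambda\sigma\rangle=\min\{\langle u,\Delta\rangle:\Delta\ge0,\ \Delta\ge\rho-\lambda\sigma\}.
$$
The condition therefore says that some $R\in\mathcal B^\varepsilon(\rho)$ satisfies $R\le\lambda\sigma$, that is, $Q_\infty^{\varepsilon,\mathrm H}\le\lambda$.

In case (ii) we have $\beta\le2$, so $a^\beta\le b$ by Lemma 4. In case (iii) the same inequality follows from scalar convexity. Replacing an estimator by the spectral decomposition of $a$ then does not decrease $G_\rho$, and it makes $\max_it_i=\|a\|$. The two suprema in (2) thus agree.

For the remaining claims put $W=b^{1/\beta}$, as in the unsmoothed argument of [BFT17]. Lemma 4 gives $a\le W$, and $\|W\|\le\max_it_i$. As $\rho\in C$, passing to the spectral decomposition of $W$ does not decrease the first objective in (2), which proves (5). In case (iv), the left side of (4) is monotone in $a$. The same replacement therefore does not decrease the second objective either. ∎

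## IV. From smoothing to Jordan structure

> **Theorem 6.** Fix $1<\alpha<\infty$ and let $X$ be one classical bit. A system $E$ is Jordan if and only if
> $$Q_\alpha^{\varepsilon,\mathbb M}(\rho_{XE}\|1_X\otimes\sigma)=Q_\alpha^{\varepsilon,\mathrm H}(\rho_{XE}\|1_X\otimes\sigma)\tag{6}$$
> for all faithful states $\sigma$ and $\rho_{XE}$ and all $\varepsilon\ge0$ with $\mathcal B^\varepsilon(\rho_{XE})\subset C^X$.

In quantum theory the last condition says that $\varepsilon$ is at most the smallest eigenvalue of $\rho_{XE}$.

The proof has three stages. We show that (6) makes overshooting useless for a quadratic estimation problem. From this we deduce that each face of $A_+$ contains a largest effect. These effects then provide spectral decompositions and an order-reversing inversion.

### IV.1. Reduction to second moments

For $\sigma\in C^\circ$, let $m_\sigma(a)$ be the infimum of the second moment $\sum_it_i^2\langle e_i,\sigma\rangle$ over all estimators of $a\in A$. An estimator attaining it is *$\sigma$-optimal*. For $a\in A_+$, let $m_\sigma^+(a)$ be the infimum over non-negative estimators. An invertible affine change of the values preserves $\sigma$-optimality.

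**Lemma 7 (Optimal estimators).** *Both infima are attained, and $m_\sigma^+$ is convex and lower semicontinuous on $A_+$. If $(e_i,t_i)$ is $\sigma$-optimal, there are $S,\tau\in V$ such that*
$$
t^2\sigma-2tS+\tau\in C\quad\text{for all }t\in\mathbb R,\qquad\langle e_i,\,t_i^2\sigma-2t_iS+\tau\rangle=0\quad\text{for all }i.\tag{7}
$$

The curves in (7) are a homogeneous form of the extremal inscribed ellipses of approximation theory [BLMR10].

**Proof.** Let $\mathcal K\subset A^3$ be the convex cone generated by the triples $(s^2e,ste,t^2e)$ with $e\in A_+$ and $s,t\in\mathbb R$. It is closed, because the generators with $s^2+t^2=1$ and $\langle e,\sigma\rangle=1$ form a compact subset of an affine hyperplane that misses the origin. A triple $(u,a,a_2)$ belongs to $\mathcal K$ exactly when $a_2\ge\sum_it_i^2e_i$ for some estimator of $a$. The same holds for non-negative estimators if we require $s,t\ge0$. Since the sets $\{a_2\in A_+:\langle a_2,\sigma\rangle\le\lambda\}$ are compact, the first assertion follows.

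The function $(a_0,a_1)\mapsto\inf\{\langle a_2,\sigma\rangle:(a_0,a_1,a_2)\in\mathcal K\}$ is sublinear. It is finite for $a_0\in A_+^\circ$, as one sees from the elements $\frac12(a_0\pm a_1/\lambda)$ with values $\pm\lambda$ and $\lambda$ large. It therefore has a linear minorant $2\langle a_1,S\rangle-\langle a_0,\tau\rangle$ that touches it at $(u,a)$. Evaluation on generators gives the first part of (7). The terms in the second part are then non-negative, and their sum is $m_\sigma(a)-2\langle a,S\rangle+\langle u,\tau\rangle=0$. ∎

**Lemma 8 (No overshooting).** *If (6) holds as in Theorem 6, then $m_\sigma^+=m_\sigma$ on $A_+$ for every $\sigma\in C^\circ$.*

**Proof.** We may normalise $\sigma$. For $\rho\in V$ and $T\ge0$, let $\Psi^{\mathbb M}(\rho,T)$ and $\Psi^{\mathrm H}(\rho,T)$ be the suprema of $G_\rho$ over non-negative estimators with $\max_it_i\le T$ and with $a\le Tu$, respectively. Then $\Psi^{\mathbb M}\le\Psi^{\mathrm H}$. Both functions are finite and convex in $\rho$, and both satisfy $\Psi(\rho,T)=T^\beta\Psi(T^{1-\beta}\rho,1)$. They are thus continuous for $T>0$. Mixing estimators shows that $\Psi^{\mathrm H}$ is concave in $T$.

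Estimators on $XE$ can be chosen separately for each $x$. Hence, for either kind of smoothing, (2) becomes
$$
\tfrac1\alpha Q_\alpha^\varepsilon(\rho_{XE}\|1_X\otimes\sigma)=\sup_{T\ge0}\big(\Psi(\rho_0,T)+\Psi(\rho_1,T)-\varepsilon T\big).\tag{8}
$$

*Step 1: the classical bit fixes $T$.* We claim that
$$
\Psi^{\mathbb M}(\rho,1)=\Psi^{\mathrm H}(\rho,1)\quad\text{for all }\rho\text{ near }\sigma.\tag{9}
$$
Take $\rho_0=\rho$ and $\rho_1=\lambda\sigma$ with $\lambda>1$. The scalar Jensen inequality gives $\Psi^{\mathrm H}(\lambda\sigma,T)=\max_{0\le t\le T}(\lambda t-t^\beta/\beta)$. The function
$$
\Phi(T):=\Psi^{\mathrm H}(\rho,T)+\Psi^{\mathrm H}(\lambda\sigma,T)
$$
is therefore concave, non-decreasing, and strictly concave near $T=1$. Choose $\varepsilon\ge0$ to be a supergradient of $\Phi$ at 1.

As $(\rho,\lambda)\to(\sigma,1)$, the function $\Phi$ converges pointwise to $2\max_{0\le t\le T}(t-t^\beta/\beta)$, whose derivative at $T=1$ vanishes. Since $\varepsilon\le(\Phi(1)-\Phi(T))/(1-T)$ for every $T<1$, it follows that $\varepsilon\to0$. Thus $\mathcal B^\varepsilon(\rho_{XE})\subset C^X$ for $(\rho,\lambda)$ close to $(\sigma,1)$, and (6) applies after normalisation.

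The two versions of (8) consequently have the same value. A maximising sequence for the measured version is also maximising for the larger function $\Phi(T)-\varepsilon T$. This function is concave with unique maximiser $T=1$, so the sequence converges to 1. Continuity now gives (9).

*Step 2: expansion around $\sigma$.* Fix $Y\in V$ and let $\rho=\sigma-\eta Y$ with $\eta\downarrow0$. Write $t_i=1-\eta r_i$ and $x=\sum_ir_ie_i$, so that $a=u-\eta x$. With $\kappa=(\beta-1)/2$, Taylor's theorem gives
$$
G_\rho=\tfrac1\alpha-\eta\langle u,Y\rangle+\eta^2\Big(\langle x,Y\rangle-\kappa\sum_ir_i^2\langle e_i,\sigma\rangle\Big)+O(\eta^3),
$$
uniformly over estimators whose $|r_i|$ are bounded by a fixed constant.

For a given measurement, the best values in $\Psi^{\mathbb M}(\rho,1)$ are $t_i=\min\{1,(1-\eta y_i)^{\alpha-1}\}$, where $y_i=\langle e_i,Y\rangle/\langle e_i,\sigma\rangle$. Since $\sigma$ is faithful, the $y_i$ are bounded independently of the measurement. The corresponding $r_i$ are thus non-negative and uniformly bounded.

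On the other hand, any fixed estimator $(e_i,r_i)$ of an element $x_0\in A_+$ gives a feasible point for $\Psi^{\mathrm H}(\rho,1)$ once $\eta$ is small. Comparing the terms of order $\eta^2$ in (9), we obtain
$$
\langle x_0,Y\rangle-\kappa\,m_\sigma(x_0)\le\sup_{x\in A_+}\big(\langle x,Y\rangle-\kappa\,m_\sigma^+(x)\big)\qquad\text{for all }Y\in V.
$$
As $m_\sigma^+$ is convex and lower semicontinuous, the Fenchel–Moreau theorem gives $m_\sigma(x_0)\ge m_\sigma^+(x_0)$. The reverse inequality is immediate. ∎

### IV.2. Largest effects and inversion

The effects constructed next play the part of support projections, or of the projective units of Alfsen and Shultz [AS03].

**Lemma 9 (Largest effects).** *Suppose that $m_\sigma^+=m_\sigma$ on $A_+$ for all $\sigma\in C^\circ$. Then every non-zero face $N$ of $A_+$ contains a largest effect $p_N$. For $x\in N$, $\lambda\ge0$ and $\sigma\in C^\circ$,*
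$$
m_\sigma(x+\lambda p_N)=m_\sigma(x)+2\lambda\langle x,\sigma\rangle+\lambda^2\langle p_N,\sigma\rangle.\tag{10}
$$

**Proof.** *Step 1.* Let $x\in A_+$ and $\omega\in C$ satisfy $\langle x,\omega\rangle=0$. We show that every $\sigma$-optimal estimator of $x$ satisfies
$$
\langle e_i,\omega\rangle=0\quad\text{whenever }t_i\ne0.\tag{11}
$$
This is clear for every non-negative estimator. Hence $m^+_{\sigma-\eta\omega}(x)=m^+_\sigma(x)$ for small $\eta>0$, and by hypothesis the same is true of $m$. Any $\sigma$-optimal estimator then obeys
$$
m_\sigma(x)=m_{\sigma-\eta\omega}(x)\le m_\sigma(x)-\eta\sum_it_i^2\langle e_i,\omega\rangle,
$$
which proves (11).

*Step 2.* Fix $\sigma_0\in C^\circ$ and an element $p_0\le u/2$ in the relative interior of $N$. Let $p$ maximise $\langle p,\sigma_0\rangle$ subject to $p\in p_0+N$ and $p\le u$. Then $p$ also lies in the relative interior of $N$.

The constraint $p\le u$ is strictly feasible. It therefore has a Lagrange multiplier $\omega\in C$ such that $\langle u-p,\omega\rangle=0$ and $p$ maximises $\langle\,\cdot\,,\sigma_0-\omega\rangle$ on $p_0+N$. Since this maximum is finite, $\langle e,\omega\rangle\ge\langle e,\sigma_0\rangle>0$ for all non-zero $e\in N$.

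For any $\sigma\in C^\circ$, take a non-negative $\sigma$-optimal estimator $(e_i,t_i)$ of $p$. If $t_i>0$, then $e_i\in N$, so $\langle e_i,\omega\rangle>0$. Applying (11) to the $\sigma$-optimal estimator $(e_i,1-t_i)$ of $u-p$ shows that $t_i=1$. All values are thus 0 or 1, and
$$
m_\sigma(p)=\langle p,\sigma\rangle\qquad\text{for all }\sigma\in C^\circ.\tag{12}
$$

*Step 3.* Let $f\in N$ be an effect, and choose $L\ge1$ with $f\le Lp$. For $0<\eta<1$ consider the effects
$$
(1-\eta)(p-f/L),\qquad(1-\eta+\eta L)f/L,\qquad u-(1-\eta)p-\eta f,
$$
with values $(1-\eta)^{-1}$, $(1-\eta+\eta L)^{-1}$ and $0$. They form an estimator of $p$ with second moment
$$
\langle p,\sigma\rangle+\eta\langle p-f,\sigma\rangle+O(\eta^2).
$$
By (12), $\langle p-f,\sigma\rangle\ge0$ for all $\sigma\in C^\circ$. Hence $f\le p$, and we may set $p_N=p$.

*Step 4.* Take a non-negative $\sigma$-optimal estimator of $y\in N$. Its effects with positive values sum to an effect $f\in N$, so $f\le p_N$. Regroup the effects with value zero into $p_N-f$ and $u-p_N$. Adding $\mu\in\mathbb R$ to every value except that of $u-p_N$ gives
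$$
m_\sigma(y+\mu p_N)\le m_\sigma(y)+2\mu\langle y,\sigma\rangle+\mu^2\langle p_N,\sigma\rangle.
$$
The choices $(y,\mu)=(x,\lambda)$ and $(x+\lambda p_N,-\lambda)$ give the two inequalities in (10). ∎

**Lemma 10 (Inversion).** *Under the hypothesis of Lemma 9, there is an order-reversing involution $\iota$ of $A_+^\circ$ with $\iota(\lambda a)=\lambda^{-1}\iota(a)$ for $\lambda>0$.*

**Proof.** Call $(a,c)$ a *reciprocal pair* if
$$
a=\sum_kt_ke_k,\qquad c=\sum_kt_k^{-1}e_k
$$
for a measurement $(e_k)$ and values $t_k>0$, and both estimators are $\sigma$-optimal for every $\sigma\in C^\circ$. This relation is symmetric, its members lie in $A_+^\circ$, and it is preserved by $(a,c)\mapsto(\lambda a,\lambda^{-1}c)$.

We first show that every $a\in A_+^\circ$ has a partner. Put $x_1=a$. Given $x_k\ne0$, let $N_k$ be the face that contains $x_k$ in its relative interior, and let $p_k=p_{N_k}$. Let $\lambda_k>0$ be the largest number for which $x_{k+1}:=x_k-\lambda_kp_k$ lies in $N_k$. The faces decrease strictly, so $x_{n+1}=0$ for some $n$, and $u=p_1\ge p_2\ge\dots\ge p_n$. With $p_{n+1}=0$, the effects $e_k=p_k-p_{k+1}$ and the increasing values $t_k=\lambda_1+\dots+\lambda_k$ form an estimator of $a$.

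For any $0=r_0\le r_1\le\dots\le r_n$ we have $\sum_kr_ke_k=\sum_k(r_k-r_{k-1})p_k$. Add the terms of the last sum in the order $k=n,\dots,1$, applying (10) each time. This gives
$$
m_\sigma\Big(\sum_kr_ke_k\Big)=\sum_kr_k^2\langle e_k,\sigma\rangle.
$$
By affine invariance, every monotone sequence of values on $(e_k)$ is $\sigma$-optimal for all $\sigma$. This includes both $(t_k)$ and $(t_k^{-1})$.

Now let $(a,c)$ and $(a',c')$ be reciprocal pairs, arising from $(e_k,t_k)$ and $(e'_j,t'_j)$, with $a'\le a$. For $\sigma\in C^\circ$, apply (7) to the estimator $(e_k,t_k^{-1})$. We obtain $t^{-1}\sigma-2S+t\tau\in C$ for all $t>0$, with zero pairing against $e_k$ at $t=t_k$. Summing over each of the two measurements gives
$$
\langle c',\sigma\rangle+\langle a',\tau\rangle\ge2\langle u,S\rangle=\langle c,\sigma\rangle+\langle a,\tau\rangle.
$$
Setting $t=0$ in (7) shows that $\tau\in C$. Therefore $\langle c'-c,\sigma\rangle\ge\langle a-a',\tau\rangle\ge0$ for all $\sigma\in C^\circ$, so $c'\ge c$. The case $a'=a$ shows that the partner is unique, and $\iota(a):=c$ has the required properties. ∎

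**Proof of Theorem 6.** Jordan systems satisfy (6) by Proposition 5(iv). Conversely, Lemmas 8–10 provide a map $\iota$ such that $a\le\lambda a'$ if and only if $\iota(a')\le\lambda\,\iota(a)$. In terms of the gauge $M(a,a')=\inf\{\lambda>0:a\le\lambda a'\}$, this says that $M(\iota(a'),\iota(a))=M(a,a')$.

Walsh proved that a finite-dimensional open convex cone with pointed closure admits such a gauge-reversing self-map only if it is homogeneous and self-dual [Wal18, Theorem 1.1]. By the Koecher–Vinberg theorem [FK94, Theorem III.3.1], $A_+$ is then the cone of squares of a Euclidean Jordan algebra. Homogeneity lets us transport the product so that its unit is $u$. ∎

**Remark.** The classical bit cannot be omitted. If the state space is a square, every measurement is a post-processing of a random choice between its two binary coordinate measurements. Hence $Q_\alpha^{\mathbb M}$ is the larger of the two corresponding classical quantities. The outcome distributions of $\Delta$ under these two measurements can be prescribed independently, so one $\Delta$ performs both optimal classical smoothings. The square thus satisfies $Q_\alpha^{\varepsilon,\mathbb M}=Q_\alpha^{\varepsilon,\mathrm H}$ for all $\alpha>1$ when $X$ is trivial, although it is not Jordan.

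## V. Obstructions below order 2

### V.1. No extension suffices

For $1<\alpha<2$ we have $\beta>2$, and $W\mapsto W^\beta$ is no longer operator convex. This invalidates the proof of Proposition 5(ii). We now show that it also rules out every alternative extension.

**Proposition 11.** *Let $1<\alpha<2$, and consider a non-classical Jordan system. There is a faithful state $\sigma$ for which no function $\mathbb Q:V\to[0,\infty]$ satisfies $Q_\alpha^{\varepsilon,\mathbb M}(\rho\|\sigma)=\inf_{R\in\mathcal B^\varepsilon(\rho)}\mathbb Q(R)$ for all states $\rho$ and all $\varepsilon\in[0,1)$.*

**Proof.** Identify $V$ with $A$ through the trace form, and put $F(\rho,\varepsilon)=\frac1\alpha Q_\alpha^{\varepsilon,\mathbb M}(\rho\|\sigma)$. Since $A$ is not associative, a Jordan frame has a non-zero off-diagonal Peirce space. The frame and one non-zero element of that space span a unital subalgebra
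$$
B\cong\mathrm{Sym}_2(\mathbb R)\oplus\mathbb R^{n-2},
$$
where $n$ is the rank of $A$ [FK94, Chapter IV]. The orthogonal projection onto $B$ is unital, and it is positive because the cone of $B$ is self-dual. For $\rho,\sigma\in B$ we may therefore restrict measurements, and the variable $W$ in (5), to $B$.

*Step 1: a point of non-convexity.* The derivative of $W\mapsto W^\beta$ at $\operatorname{diag}(1,0)$ multiplies the entries $11$, $12$ and $22$ by $\beta$, $1$ and $0$. At the matrix with all entries $t/2$, the difference between $W^\beta$ and this tangent approximation is
$$
\frac12\begin{pmatrix}2\beta-2-\beta t+t^\beta&t^\beta-t\\ t^\beta-t&t^\beta\end{pmatrix}.
$$
Its determinant is $-t^2/4+O(t^\beta)$, which is negative for small $t>0$. Hence there is a faithful state $\sigma\in B$ for which $\phi(W):=\frac1\beta\langle W^\beta,\sigma\rangle$ is not convex in the $2\times2$ block.

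By continuity, the Hessian of $\phi$ has a negative direction at some $W_0\in B$ whose block has eigenvalues $w_1>w_2>0$. We take the other coordinates of $W_0$ to be $w_j=w_2$ and work in its eigenbasis. Let $\omega$ be its top eigenprojection, which is a primitive idempotent and hence a state. Put
$$
R_0:=\nabla\phi(W_0)\in B,\qquad h(W):=\langle W,R_0\rangle-\phi(W).
$$
Then $W_0$ is a critical point of $h$ on $B$, but not a local maximum. The diagonal entries of $R_0$ are $\sigma_{jj}w_j^{\beta-1}>0$.

*Step 2: smoothing makes $W_0$ optimal.* Let $g(W):=\|W\|-\langle W,\omega\rangle\ge0$. By (5),
$$
F(R_0+L\omega,L)=\sup_{W\in B,\ W\ge0}\big(h(W)-Lg(W)\big),
$$
where $L$ is large enough for $R_0+L\omega$ to lie in $C^\circ$. We claim that $W_0$ attains this supremum for large $L$.

On diagonal $W\ge0$, the function $h$ has the unique maximiser $W_0$, with negative definite Hessian there. Near $W_0$ we have $g(W)=W_{12}^2/(w_1-w_2)$ up to third-order terms. For large $L$ the Hessian of $h-Lg$ at $W_0$ is therefore negative definite. Thus $W_0$ maximises $h-Lg$ on an open neighbourhood $\mathcal N$, and it continues to do so when $L$ increases.

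The set $\{W\ge0:h(W)\ge h(W_0)\}\setminus\mathcal N$ is compact and contains no diagonal element. Since $g(W)=0$ forces $W$ to be diagonal, $g$ is bounded away from zero on this set. Increasing $L$ proves the claim.

Multiplying $W_0$ by $\lambda$ multiplies $R_0$ and the admissible $L$ by $\lambda^{\beta-1}$. As $\langle u,R_0\rangle>0$, we can rescale so that $\rho:=R_0+\varepsilon\omega$ is a faithful state, $\varepsilon:=L\in(0,1)$, and $F(\rho,\varepsilon)=h(W_0)$.

*Step 3: the contradiction.* Suppose that $\mathbb Q$ exists. Choose a minimising sequence $R_k=\rho-\varepsilon_k\tau_k\in\mathcal B^\varepsilon(\rho)$, with states $\tau_k\to\tau_*$ and $\varepsilon_k\to\varepsilon_*\le\varepsilon$. If $\tau$ is a state close to $\tau_*$, then $R_k+\varepsilon_k\tau$ is a state for large $k$. The assumed formula gives $F(R_k+\varepsilon_k\tau,\varepsilon_k)\le\mathbb Q(R_k)/\alpha$. Since $F$ is lower semicontinuous by (5),
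$$
F\big(\rho+\varepsilon_*(\tau-\tau_*),\,\varepsilon_*\big)\le h(W_0).\tag{13}
$$
Inserting $W_0$ into (5) turns this into
$$
(\varepsilon-\varepsilon_*)w_1+\varepsilon_*\langle W_0,\tau-\tau_*\rangle\le0.
$$
The choice $\tau=\tau_*$ shows that $\varepsilon_*=\varepsilon$. Moving $\tau$ from $\tau_*$ towards $\omega$ shows that $\langle W_0,\tau_*\rangle=w_1$. As $\omega$ is primitive, $\tau_*=\omega$.

Finally, let $W\in B$ be close to $W_0$, and let $\tau$ be its top eigenprojection. Then (5) and (13) give
$$
h(W)\le F(R_0+\varepsilon\tau,\varepsilon)\le h(W_0).
$$
So $W_0$ is a local maximum of $h$, contrary to Step 1. ∎

### V.2. The size of the gap in quantum theory

We now specialise to density matrices and to the natural extension.

> **Theorem 12.** For each $1<\alpha<2$ there is a constant $K_\alpha$ with the following properties. In every dimension, for all states $\rho$, all faithful states $\sigma$ and all $\varepsilon,\delta\in(0,1)$,
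> $$D_\alpha^{\varepsilon,\mathrm H}(\rho\|\sigma)-D_\alpha^{(1-\delta)\varepsilon,\mathbb M}(\rho\|\sigma)\le\frac{2-\alpha}{2(\alpha-1)}\log\frac1\delta+K_\alpha.$$
> For every $\varepsilon\in(0,1)$ and all sufficiently small $\delta$, there are qutrit states for which the left side is at least $\frac{2-\alpha}{2(\alpha-1)}\log\frac1\delta-K_\alpha$. In particular, $D_\alpha^{\varepsilon,\mathrm H}-D_\alpha^{\varepsilon,\mathbb M}$ is unbounded for every fixed $\varepsilon\in(0,1)$.

**Proof of the upper bound.** We write $\lesssim$ for inequalities up to a factor depending only on $\alpha$. Put $\varepsilon'=(1-\delta)\varepsilon$ and $\kappa=Q_\alpha^{\varepsilon',\mathbb M}(\rho\|\sigma)^{1/\alpha}$. For Hermitian $H\ne0$ with operator norm $\|H\|$, inserting $|H|/\|H\|$ into (5) gives
$$
\operatorname{Tr}\rho H\le\varepsilon'\|H\|+\kappa\,(\operatorname{Tr}\sigma|H|^\beta)^{1/\beta}.\tag{14}
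$$

Take a non-negative estimator with $a\le1$. Set $c=b^{1/\beta}$ and $\nu=(\operatorname{Tr}\sigma c^\beta)^{1/\beta}$. Lemma 4 gives
$$
a\le c,\qquad a^2\le\sum_it_i^2e_i\le c^2.
$$
We will dominate $a$ by a convex combination of operators for which (14) is efficient.

Let $\theta=\sqrt{\delta/18}$ and $\theta_j=4^{-j}\theta$, where $j\ge0$ ranges over the indices with $\theta_j>\theta^2$. Consider the spectral projections
$$
P=\{c>\theta\},\qquad P_j=\{\max(\theta_j/4,\theta^2)<c\le\theta_j\},\qquad P_\infty=\{c\le\theta^2\},
$$
which sum to the identity. We have $P^\perp aP^\perp\le P^\perp c$ and
$$
PaP_\infty+P_\infty aP\le\theta^2P+\theta^{-2}P_\infty a^2P_\infty\le\theta^2P+P_\infty c.
$$
Put $\pi_j=8^{-j-1}$ and $\pi_*=1-\sum_j\pi_j\ge\frac12$. It follows that $a\le\pi_*H_*+\sum_j\pi_jH_j$, where
$$
H_*=PaP+2\theta^2P+4P^\perp c,\qquad H_j=PaP+\pi_j^{-1}(PaP_j+P_jaP).
$$

We first bound the operator norms. Since $4\theta\le1$, we have $\|H_*\|\le1+2\theta^2$. Since $\|PaP_j\|\le\theta_j$, the off-diagonal block of $H_j$ has norm at most
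$$
\varphi_j:=\theta_j/\pi_j=8\theta\,2^j\le8.
$$
Hence $\|H_j\|\le\frac12\big(1+\sqrt{1+4\varphi_j^2}\big)\le1+\varphi_j^2$. As $\sum_j\pi_j\varphi_j^2\le16\theta^2$,
$$
\pi_*\|H_*\|+\sum_j\pi_j\|H_j\|\le1+18\theta^2=1+\delta.\tag{15}
$$

For the moments we use the three inequalities
$$
|H|^\beta\le\|H\|^{\beta-2}H^2,\qquad(PaP)^2\le Pc^2\le\theta^{2-\beta}c^\beta,\qquad P+P_j\le(4c/\theta_j)^\beta.
$$
Treating the two diagonal blocks of $H_*$ separately and using $\theta^4P\le Pc^2$, we obtain $H_*^\beta\lesssim\theta^{2-\beta}c^\beta$. From $H_j^2\le2(PaP)^2+2\varphi_j^2(P+P_j)$ we obtain $|H_j|^\beta\lesssim(\theta^{2-\beta}+\varphi_j^2\theta_j^{-\beta})c^\beta$. Therefore
$$
\pi_*(\operatorname{Tr}\sigma H_*^\beta)^{1/\beta}+\sum_j\pi_j(\operatorname{Tr}\sigma|H_j|^\beta)^{1/\beta}\lesssim\Big(\theta^{2/\beta-1}+\sum_j\varphi_j^{2/\beta-1}\Big)\nu\lesssim\theta^{2/\beta-1}\nu,\tag{16}
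$$
where the sum is a decreasing geometric series because $\beta>2$.

Combining (14)–(16) with $(1+\delta)\varepsilon'\le\varepsilon$ gives $(\operatorname{Tr}\rho a-\varepsilon)_+\lesssim\kappa\,\theta^{2/\beta-1}\nu$. Since $\alpha(2/\beta-1)=\alpha-2$, formula (3) yields
$$
Q_\alpha^{\varepsilon,\mathrm H}(\rho\|\sigma)\lesssim\delta^{-(2-\alpha)/2}\,Q_\alpha^{\varepsilon',\mathbb M}(\rho\|\sigma).
$$
Taking logarithms proves the bound. ∎

**Proof of the lower bound.** We begin with a qubit and smoothing parameter $1-\delta$. Let $\eta=16\delta\le1/100$ and
$$
|v\rangle=\sqrt{1-\eta}\,|0\rangle+\sqrt\eta\,|1\rangle,\qquad\rho=|v\rangle\langle v|,\qquad\sigma=s|0\rangle\langle0|+|1\rangle\langle1|,
$$
where $s\in(0,1]$ is so small that $(\eta/32)^\alpha s^{1-\alpha}\ge1$.

Suppose that $0\le W\le1$ and $\langle v|W|v\rangle>1-2\delta=1-\eta/8$. The larger eigenvalue of $W$, with eigenvector $w$, exceeds $\frac12$. If the smaller one is also at least $\frac12$, then $\operatorname{Tr}\sigma W^\beta\ge2^{-\beta}$. Otherwise $|\langle w^\perp|v\rangle|^2<\eta/4$, and so
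$$
|\langle1|w\rangle|\ge|\langle1|v\rangle|-|\langle w^\perp|v\rangle|\ge\tfrac12\sqrt\eta.
$$
In both cases $\operatorname{Tr}\sigma W^\beta\ge2^{-\beta}\eta/4$. By (5),
$$
Q_\alpha^{1-2\delta,\mathbb M}(\rho\|\sigma)\le(\eta/8)^\alpha\,(2^{-\beta}\eta/4)^{1-\alpha}=\eta/4.\tag{17}
$$

Next let $R=\rho-\Delta\in\mathcal B^{1-\delta}(\rho)$. If $R_{00}>\eta/32$, measuring in the computational basis gives $Q_\alpha^{\mathbb M}(R\|\sigma)\ge1$. Otherwise $\Delta_{00}\ge1-33\eta/32$, so $\Delta_{11}\le31\eta/32$ and $|\Delta_{01}|\le\sqrt{31\eta/32}$. Since $\operatorname{Tr}R>0$,
$$
\langle+|R|+\rangle\ge\operatorname{Re}R_{01}\ge\sqrt\eta\,\big(\sqrt{1-\eta}-\sqrt{31/32}\big)\ge\sqrt\eta/100.
$$
In this case we measure in the basis $|\pm\rangle$. Together the two cases give
$$
Q_\alpha^{1-\delta,\mathrm H}(\rho\|\sigma)\ge(\sqrt\eta/100)^\alpha.\tag{18}
$$

Now fix $\varepsilon$, assume $\delta<1-\varepsilon$, and put $\lambda=\varepsilon/(1-\delta)$. On a qutrit take $\hat\rho=\lambda\rho\oplus(1-\lambda)$ and $\hat\sigma=\sigma\oplus\Lambda$ with $\Lambda>0$. Compressing an element of $\mathcal B^\varepsilon(\hat\rho)$ to the qubit block gives an element of $\lambda\mathcal B^{1-\delta}(\rho)$ and does not increase $Q_\alpha^{\mathbb M}$. Thus (18) implies
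$$
Q_\alpha^{\varepsilon,\mathrm H}(\hat\rho\|\hat\sigma)\ge\lambda^\alpha(\sqrt\eta/100)^\alpha.
$$
Splitting $G_{\hat\rho}$ in (2) between the two blocks, and using (17) with $(1-\delta)\varepsilon\ge\lambda(1-2\delta)$, gives
$$
Q_\alpha^{(1-\delta)\varepsilon,\mathbb M}(\hat\rho\|\hat\sigma)\le\lambda^\alpha\eta/4+\Lambda^{1-\alpha}.
$$
For large $\Lambda$, the ratio of these quantities is at least a constant times $\delta^{-(2-\alpha)/2}$. Normalising $\hat\sigma$ leaves the ratio unchanged. The last assertion of the theorem follows from $D_\alpha^{\varepsilon,\mathbb M}\le D_\alpha^{(1-\delta)\varepsilon,\mathbb M}$. ∎

**Remark.** The lower bound applies to every extension that dominates $Q_\alpha^{\mathbb M}$. This includes any extension that cannot increase under measurements and reduces classically to $\sum_i|r_i|^\alpha q_i^{1-\alpha}$.

### V.3. Orders below 1 and the classification

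At order 0, the two smoothings already differ for classical distributions, because measurements can randomise [RT26, Appendix A]. The same mechanism settles the first part of our classification.

**Proof of Theorem 2.** Let $0\le\alpha<1$, let $X$ be trivial, and let $\rho=\sigma$ be faithful. Measuring $((1-\varepsilon)u,\varepsilon u)$ and removing the second outcome shows that $Q_\alpha^{\varepsilon,\mathbb M}(\sigma\|\sigma)\le1-\varepsilon$.

Choose $L$ such that $\tau\le L\sigma$ for every state $\tau$. For $\varepsilon<1/L$, every $R\in\mathcal B^\varepsilon(\sigma)$ is positive. Under any measurement its outcome weights are $q_i(1-d_i)$, where $q=\mathcal M(\sigma)$, $0\le d_i\le L\varepsilon$ and $\sum_iq_id_i\le\varepsilon$. For small $\varepsilon>0$, uniformly in $R$ and $\mathcal M$,
$$
\sum_iq_i(1-d_i)^\alpha\ge1-\tfrac{1+\alpha}2\,\varepsilon>1-\varepsilon.
$$
Hence (1) fails for every extension, which proves part 1.

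The positive statements in parts 2–4 follow from Proposition 5 applied to $XE$. Conversely, suppose that (1) holds at an order $1<\alpha<\infty$. Since $\mathbb Q$ agrees with $Q_\alpha^{\mathbb M}$ on $C^X$, the hypothesis of Theorem 6 is satisfied, and $E$ is Jordan. If $\alpha<2$, Proposition 11 then shows that $E$ is classical. ∎

## VI. Discussion

The two previously known instances of Hermitian smoothing hold for different reasons. At order $\infty$, the identity follows from conic duality and places no restriction on the system. At order 2, when it is required together with a classical register, it is equivalent to Jordan structure. It can therefore serve as a single axiom for Jordan systems, stated entirely in terms of discarding probability before or after a measurement. It does not distinguish complex quantum theory from the other Jordan systems.

In quantum applications, the exact identity is available at every order $\alpha\ge2$. For $1<\alpha<2$, an argument that needs one Hermitian approximation for all measurements must in general allow some slack. Theorem 12 gives the worst-case cost of that slack up to an additive constant.

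Our classification concerns exact equality, finite dimensions and unrestricted measurements, and we have not proved a stability version of Theorem 6. We also leave open the classification without a classical register. The square shows that more systems then qualify, and it would be interesting to know whether, at order 2, all of them are Cartesian products of Jordan state spaces.
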